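# UPPER AND LOWER BOUNDS ON THE NUMBER OF CONSTRAINTS IN "RELAXATION-OPTIMAL" MIXED-INTEGER FORMULATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Meyer's formulation of economy-of-scale functions has one constraint besides bounds, and its relaxation gives the convex envelope at every branch-and-bound node. We study how far this extends to other continuous piecewise-linear functions on an interval, allowing any number of continuous and bounded integer variables. Eight constraints suffice if no three convex corners of the graph, endpoints included, are collinear. For concave functions five suffice, even for an ideal formulation. Two lower bounds limit these results. If collinear corners are allowed, multiple-choice formulations can need $\Omega(p^{1/8})$ constraints for $p$ pieces. For an explicit function, six constraints give the convex envelope at every node, but every formulation that is ideal at every node needs $\Omega((\log p)^{1/4})$.

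## 1. Formulations: Compact and Optimal

This paper asks which functions share two properties that Meyer [8] established for the economy-of-scale model

$$\min\{cy:\ ay\ge x,\ 0\le y\le u,\ y_i \text{ integer for } i\in I\},\tag{1.1}$$

where $a>0$, $c\ge0$, and $u_i$ is an integer for $i\in I$. First, the number of constraints does not grow with the number of breakpoints. Second, the continuous relaxation gives the convex envelope, and continues to do so after branching.

The present section fixes terminology. Sections 2 and 3 construct models with a bounded number of constraints. Sections 4 and 5 prove the lower bounds.

Throughout, $f$ is continuous and piecewise-linear on $S=[\alpha_0,\alpha_p]$, with breakpoints $\alpha_0<\dots<\alpha_p$ and $p\ge2$. A *mixed-integer minimization model* (MIMM) for $f$ is a representation

$$
\begin{aligned}
f(x)=\min_{z,w}\ \ &cz+c'w\\
\text{s.t. }\ &Az+A'w=b-\hat Ax,\\
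&\ell\le z\le u,\quad \ell'\le w\le u',\quad z\text{ integer},
\end{aligned}\tag{1.2}
$$

valid for $x\in S$. The data are real. The bounds on $z$ are finite integers, while those on $w$ may be infinite. The equations are the *rows* of the model. An inequality counts as one row, and bounds (including $x\in S$) are not counted. The number of rows is thus the contribution of the model to the order of a simplex basis.

A *node* is a box $B\subseteq[\ell,u]$ with integer limits. Let $Q(B)$ be the set of $(x,t,z)$ with $x\in S$ and $z\in B$ for which some $w$ satisfies its bounds, the rows, and $cz+c'w\le t$. Let $Q_I(B)$ be the subset on which $z$ is integer. The model is

- *relaxation-optimal* at $B$ if $Q(B)$ and $\operatorname{conv}Q_I(B)$ have the same projection on the $(x,t)$-plane;
- *ideal* at $B$ if $Q(B)=\operatorname{conv}Q_I(B)$.

Relaxation-optimality at every node is also called hereditary sharpness, after Jeroslow and Lowe [6]. An ideal model whose integer variables are 0-1 is ideal at every node, since branching selects faces. The model (1.1), on $S=[0,au]$, is also ideal at every node: write $y$ as a convex combination of vertices of its box, and keep the ratio $x/ay$ fixed.

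Two elementary facts will be needed. For integer $z$, let $f_z$ be the optimal value function of (1.2) with $z$ fixed. These are finitely many closed convex functions whose minimum is $f$. Hence:

(1.3) For each $a\in[\alpha_0,\alpha_p)$, some $f_z$ agrees with $f$ at $a$ and at points arbitrarily close to $a$ on the right.

(1.4) If $f_z(a)=f(a)$, a line through $(a,f(a))$ that lies on or below $f$ near $a$ lies on or below $f_z$ on all of $S$.

The logarithmic formulations of [13,14], refined in [5], are ideal and have $O(\log p)$ rows. Huchette and Vielma [4] obtain a bounded number of constraints by replacing integrality and variable branching with special branching schemes. We know of no earlier construction that is relaxation-optimal at every node, in the ordinary sense above, with a bounded number of rows for all concave functions.

## 2. The Root Node

If only the first relaxation matters, a bounded number of rows is easy to obtain. The device is the familiar fact that a distribution with variance zero is concentrated at one point.

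**Theorem 2.1:** Every $f$ has a MIMM with four rows that is relaxation-optimal at the root.

**Proof:** For $j=1,\dots,p$, take a 0-1 variable $z_j$ and weights $w_j,w_j'\ge0$, and abbreviate $\omega_j=w_j+w'_j$. Minimize $\sum_j(f(\alpha_{j-1})w_j+f(\alpha_j)w_j')$ subject to

$$
\begin{gathered}
\sum_j(\alpha_{j-1}w_j+\alpha_jw'_j)=x,\qquad \sum_j\omega_j=1,\\
\sum_j(p+j)\omega_j=\sum_j(p+j)z_j,\qquad \sum_jj^2\omega_j=\sum_jj^2z_j .
\end{gathered}\tag{2.1}
$$

The left side of the third row lies in $[p+1,2p]$, so exactly one $z_j$ equals 1. Then $\omega$ has mean $j$ and variance zero, so the weights describe the $j$th piece. Every solution of the relaxation is a convex combination of points of the graph. ∎

If the last two rows are replaced by $z=\sum_j\omega_j\zeta_j$, where the $\zeta_j$ are distinct 0-1 vectors, one gets the disaggregated logarithmic model of [13]. It is ideal at every node and has $\lceil\log_2p\rceil+2$ rows.

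The model (2.1) need not survive branching, because setting $z_j=0$ does not force $\omega_j=0$ in the relaxation.

## 3. Bounds on z

To deal with branching, we cover the graph by small convex sets. The integer variables will determine the position of a set, and the continuous variables only its shape.

The *corners* $v_1,\dots,v_q$ of $f$ are the two endpoints of its graph and the points of the graph at which the slope increases. Let $s_j^-$ and $s_j^+$ be the slopes to the left and right of $v_j$. Take $s_j^-=-\infty$ at the left endpoint and $s_j^+=+\infty$ at the right endpoint. Put

$$D_j=\{(0,0),\ (-1,-s_j^-),\ (1,s_j^+)\},$$

omitting any vector with an infinite entry. Let $\Pi$ be the vertex set of a convex polygonal arc having one edge $(1,s)$ for each distinct slope $s$ of $f$.

The next lemma, proved in Appendix A, says that one shape is enough away from the corners.

**Lemma 3.1:** Let $\eta>0$ be at most half the length of the shortest piece. There are points $o_i$ and numbers $\rho_i>0$, for $i=1,\dots,K$, such that the sets

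$$v_j+\eta\operatorname{conv}D_j\quad(j\le q),\qquad o_i+\rho_i\operatorname{conv}\Pi\quad(i\le K)$$

lie in the epigraph of $f$ and cover its graph. One may take $K=O(p^2\log(|S|/\eta))$.

Call these sets *tiles*. Given vectors $\gamma_1,\dots,\gamma_q\in\mathbb R^r$, consider the following model, in which $z_j,z_i'$ are 0-1 and $\mu_e,\beta_{je}\ge0$:

$$
\begin{gathered}
\sum_jz_j+\sum_iz'_i=1,\qquad \sum_{e\in\Pi}\mu_e=\sum_i\rho_iz'_i,\qquad \sum_j\omega_j\gamma_j=\sum_jz_j\gamma_j,\\
(x,\text{cost})=\sum_jz_jv_j+\eta\sum_j\sum_{e\in D_j}\beta_{je}\,e+\sum_iz'_io_i+\sum_{e\in\Pi}\mu_e\,e .
\end{gathered}\tag{3.1}
$$

Here $\omega_j$ abbreviates $\sum_e\beta_{je}$. The second coordinate of the last equation defines the objective, so there are $r+3$ rows.

A node *allows* a tile if it contains the corresponding unit vector. By the first row, only variables of allowed tiles can be positive in its relaxation. By the second row, if $z'\ne0$ then

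$$\sum_iz'_io_i+\sum_e\mu_ee=\sum_iz'_i(o_i+\rho_i\bar e)\quad\text{for some }\bar e\in\operatorname{conv}\Pi.\tag{3.2}$$

**Theorem 3.2:** A function with $q$ corners has a MIMM with $q+3$ rows that is ideal at every node. In particular, five rows suffice for every concave $f$.

**Proof:** Let the $\gamma_j$ be the unit vectors of $\mathbb R^q$, so that $\omega=z$. Integer solutions describe exactly the tiles, and Lemma 3.1 shows that the model represents $f$. By (3.2), each relaxed solution is a convex combination, with weights $z_j$ and $z_i'$, of integer solutions for allowed tiles. A concave function has $q=2$. ∎

When there are many corners we give up the equation $\omega=z$. Call a slope *harmless* if it lies strictly between $s_j^-$ and $s_j^+$ for every $j$.

**Theorem 3.3:** Let $k\ge1$, and suppose that every line through more than $k$ corners has a harmless slope. Then $f$ has a MIMM with $2k+4$ rows that is relaxation-optimal at every node.

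**Proof:** Take $\gamma_j=(1,j,\dots,j^{2k})$, so that

$$\sum_j\omega_jP(j)=\sum_jz_jP(j)\quad\text{for all polynomials }P\text{ of degree at most }2k.\tag{3.3}$$

If $z=0$ then $\omega=0$. If $z$ is a unit vector then $\omega=z$, as in Section 2. Thus the model represents $f$ for every $\eta$ permitted by Lemma 3.1.

We now choose $\eta$. Consider the functionals $\psi(x,t)=\theta t-\lambda x$ with $\theta\ge0$ and $\max(\theta,|\lambda|)=1$. Call $\psi$ harmless if $\theta>0$ and $\lambda/\theta$ is a harmless slope. The remaining functionals form a compact set, and none of them is constant on $k+1$ corners. So there is a $\kappa>0$ such that each of them varies by at least $\kappa$ on every set of $k+1$ corners. Put

$$L=1+\max\{|s|:s\text{ a slope of }f\},\qquad C=(1+kq^k)(1+q^{2k}),$$

and require $\eta L(1+C)\le\kappa$.

By separation, it suffices to show that at every node, for every $\psi$, no relaxed solution has a smaller value than all points of the allowed tiles. The part (3.2) is already a combination of allowed tiles. After removing it and normalizing, we may assume that $z$ and $\omega$ are probability vectors satisfying (3.3), with $z$ supported on the set $T$ of allowed corners. Put

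$$\sigma_j=\min_{e\in D_j}\psi(e)\in[-L,0],\qquad m_T=\min_{j\in T}\bigl(\psi(v_j)+\eta\sigma_j\bigr).$$

We must prove

$$\sum_jz_j\psi(v_j)+\eta\sum_j\omega_j\sigma_j\ \ge\ m_T.\tag{3.4}$$

If $\psi$ is harmless, every $\sigma_j$ is zero and (3.4) is clear. Otherwise let $T_0$ consist of the $j\in T$ with $\psi(v_j)<\min_{i\in T}\psi(v_i)+\kappa$. Then $|T_0|\le k$. Write $\varepsilon=\sum_{j\notin T_0}z_j$.

Applying (3.3) to $P(y)=\prod_{j\in T_0}(y-j)^2$ gives $\sum_{j\notin T_0}\omega_j\le q^{2k}\varepsilon$. The Lagrange polynomials of $T_0$ are bounded by $q^k$ in absolute value on $\{1,\dots,q\}$. Applying (3.3) to them gives $|\omega_j-z_j|\le q^k(1+q^{2k})\varepsilon$ for $j\in T_0$. Therefore $\sum_j|\omega_j-z_j|\le C\varepsilon$.

For $j\in T\setminus T_0$ we have $\psi(v_j)+\eta\sigma_j\ge m_T+\kappa-\eta L$. The left side of (3.4) is consequently at least

$$\sum_jz_j\bigl(\psi(v_j)+\eta\sigma_j\bigr)-\eta LC\varepsilon\ \ge\ m_T+\varepsilon(\kappa-\eta L-\eta LC)\ \ge\ m_T.\qquad∎$$

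**Corollary 3.4:** If no three corners of $f$ are collinear, then $f$ has a MIMM with eight rows that is relaxation-optimal at every node.

This hypothesis holds for all breakpoint data outside a set of measure zero. For rational data the models of this section have polynomially many variables (Appendix A).

Two ingredients above are known. The decomposition (3.2) is the standard treatment of a union of homothetic sets (see [12]). The estimate derived from (3.3) is a quantitative form of the neighborliness of the moment curve, which is used in the same way to recover sparse nonnegative vectors [2]. Their role here is to make any gain from a wrong shape smaller than the cost of the mixture needed to obtain it.

## 4. Collinear Corners

Call a MIMM *multiple-choice* if its integer variables are 0-1 and exactly one of them equals 1 in every feasible integer solution. The models (2.1) and (3.1) are of this kind, as is the standard model in Section 4 of [8]. Within this class the hypothesis of Corollary 3.4 cannot be dropped.

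We use a theorem of Rónyai, Babai and Ganapathy [10]: $M$ polynomials of degree at most $d$ in $N$ variables have at most $\binom{Md+N}{N}\le(Md+1)^N$ zero patterns. A zero pattern records which of the polynomials vanish at a given point.

**Theorem 4.1:** For every $m\ge1$ there is a function with $O(m^8)$ pieces for which no multiple-choice MIMM with at most $m$ rows is relaxation-optimal at every node.

**Proof:** Put $d=m+3$, $r=2d$ and $n=K_0d^4$, where $K_0$ is a large integer constant. Let

$$G=\{(na+b,\ b):\ a,b\in\{1,\dots,n\}\},\qquad \lambda_i=\frac{i}{n+i}\quad(0\le i\le r).$$

The abscissas of $G$ are consecutive integers. For $v\in G$ and $1\le i\le r$, let $L_i(v)$ be the line through $v$ with slope $\lambda_i$. It is determined by $i$ and $b-ia$, so there are at most $r(r+1)n$ such lines.

Each map $\chi:G\to\{1,\dots,r\}$ defines a function whose graph contains $G$. From $v$ the graph runs to the right for a distance $1/3$ with slope $(\lambda_{\chi(v)-1}+\lambda_{\chi(v)})/2$. Unless $v$ is the last point, it then rises to height $n+1$ and falls to the next point of $G$, each over a distance $1/3$. There are at most $3n^2=O(m^8)$ pieces.

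Suppose that this function has a model of the stated kind. We may pad it to exactly $m$ rows. For each $v\in G$ choose an integer vector by (1.3), and let $(x_v,w_v)$ complete it to a solution attaining $v$. Set

$$h_v=(1,\ x_v,\ c'w_v,\ A'w_v+\hat Ax_v)\in\mathbb R^d.$$

We claim that each of our lines $L$, of slope $\lambda_i$, has a vector $g_L\in\mathbb R^d$ such that for $v\in G\cap L$,

$$g_Lh_v=0\ \text{ if }\chi(v)>i,\qquad g_Lh_v>0\ \text{ if }\chi(v)\le i.\tag{4.1}$$

If the first case never occurs, take $g_L=(1,0,\dots,0)$. Otherwise fix at zero all integer variables except those chosen for the points in the first case. By (1.4), all integer solutions at this node lie on or above $L$. Relaxation-optimality implies that the solutions chosen for these points minimize $cz+c'w-\lambda_ix$ over the relaxation.

Let $y$ be optimal dual multipliers for the rows. The Lagrangian is separable, so each of the corresponding pairs $(x_v,w_v)$ minimizes

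$$c'w-\lambda_ix-y(A'w+\hat Ax)\tag{4.2}$$

subject only to the bounds on $(x,w)$. If instead $\chi(v)\le i$, then (1.3) lets us move to the right along the graph with $z$ fixed. This leaves $A'w+\hat Ax$ unchanged and decreases (4.2), so $(x_v,w_v)$ is not a minimizer. The excess of (4.2) over its minimum is a linear function of $h_v$, which proves (4.1).

For $v\in G$, form the $d\times r$ matrix with columns $g_{L_1(v)},\dots,g_{L_r(v)}$. By (4.1), column $\chi(v)$ is outside the span of the preceding columns. At most $d$ columns have this property, and they are determined by which minors vanish. A zero pattern of all minors of all these matrices is therefore compatible with at most $d^{n^2}$ maps $\chi$.

There are at most $n^22^{d+r}$ minors. They have degree at most $d$ in the at most $dr(r+1)n$ entries of the $g_L$. The number of patterns is thus $2^{O(d^3n(d+\log n))}$, which is less than $2^{n^2}$ when $K_0$ is large. Since there are $(2d)^{n^2}$ maps $\chi$, one of them has no such model. ∎

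## 5. The Ideal Case

We now drop all restrictions on the structure of the model and ask for the stronger property of Theorem 3.2. Let $x_j=2^j$ and $X=\{x_1,\dots,x_{n+1}\}$. Define the sawtooth function

$$F_n(x)=\min\{j(x-x_j),\ x_{j+1}-x\}\qquad(x_j\le x\le x_{j+1},\ \ 1\le j\le n).\tag{5.1}$$

It has $p=2n$ pieces and vanishes exactly on $X$. We will use the following property of powers of two:

(5.2) A sum of two elements of $X$ determines the summands up to order. Equivalently, a nonzero difference determines both of its terms.

The difficulty is that few rows do not imply few integer variables. The next two lemmas show that, in a model that is ideal at every node, these variables fall into few classes.

In both lemmas $B\subset\mathbb R^N$ is a full-dimensional box with integer limits, and $R$ is a subspace of dimension at most $d$. A set or function is *invariant* if it is unchanged by translations in $R^\perp$. A polytope is *box-integral* if its intersection with every box with integer limits is the convex hull of the integer points in that intersection. Faces inherit this property.

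**Lemma 5.1:** Let $P$ be an invariant polyhedron that meets $\operatorname{int}B$, and let $P\cap B$ be box-integral. If $gz$ is constant on $P\cap B$, then $g$ has at most $9^d$ distinct entries.

**Proof:** Replace $P$ by a minimal face that meets $\operatorname{int}B$. Then $P\cap B=\operatorname{aff}P\cap B$, since otherwise a segment would leave $P$ through a proper face inside $\operatorname{int}B$. Let $L\supseteq R^\perp$ be the direction space of $\operatorname{aff}P$. Note that $g\perp L$.

Take an integer point $z^0\in P\cap B$ and a point $\bar z\in P\cap\operatorname{int}B$. The directions $\pm e_i$ that are feasible for $B$ at $z^0$ generate a cone containing a neighborhood of $\bar z-z^0\in L$. Hence they positively span $\mathbb R^N/L$. By Steinitz's theorem (see [1]), a positive spanning set of a space of dimension at most $d$ contains one with at most $2d$ elements. Let $I$ be the set of coordinates used by such a subset.

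Fix $i\notin I$. A feasible direction $\pm e_i$ can be completed to a vector of $L$ by adding a nonnegative combination of the selected directions. Consider the sub-box of $B$ in which the coordinates in $I\cup\{i\}$ stay within 1 of $z^0$ and the others equal those of $z^0$. It contains a point of $P$ with $z_i\ne z_i^0$, and hence an integer such point. It follows that $g_i$ is a combination of the $g_k$, $k\in I$, with coefficients in $\{0,\pm1\}$. The same is trivially true for $i\in I$. ∎

**Lemma 5.2:** Let $\Phi_\lambda:\mathbb R^N\to(-\infty,+\infty]$ be a family of invariant polyhedral convex functions, each finite somewhere in $\operatorname{int}B$. Suppose that for all $\lambda$ and $g$, the set of minimizers of $\Phi_\lambda(z)-gz$ meets $B$ in a box-integral set. Then there are vectors $g_\lambda\in R$ and a partition of the coordinates into $\tau\le9^{d^2}$ classes such that

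$$\Phi_\lambda(z+v)=\Phi_\lambda(z)+g_\lambda v\qquad(z,\ z+v\in B,\quad v\in M).\tag{5.3}$$

Here $M=M_0+R^\perp$, and $M_0$ consists of the vectors whose sum on each class is zero.

**Proof:** By invariance, all subgradients lie in $R$. Let $V\subseteq R$ be spanned by the differences $g-g'$ of two subgradients of the same $\Phi_\lambda$ at the same point of $\operatorname{int}B$.

For such a pair, the minimizers of $\Phi_\lambda(z)-\frac12(g+g')z$ minimize both $\Phi_\lambda(z)-gz$ and $\Phi_\lambda(z)-g'z$. So $(g-g')z$ is constant on them, and by Lemma 5.1 the vector $g-g'$ has at most $9^d$ distinct entries. Choose a basis of $V$ from these differences, and group together the coordinates on which each basis vector agrees. There are at most $9^{d^2}$ classes, and $M\subseteq V^\perp$.

For a polyhedral function, the subdifferentials at points of the domain near $z$ are nonempty subsets of the one at $z$. The coset $\partial\Phi_\lambda(z)+V$ is therefore locally constant on the convex set $\operatorname{dom}\Phi_\lambda\cap\operatorname{int}B$, and hence constant. Choose $g_\lambda$ in it.

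Let $v\in V^\perp$ and $z,z+v\in\operatorname{int}B$, with $\Phi_\lambda(z)$ finite. If the segment between these points left the domain, there would be an outer normal $a$ at the exit point with $av>0$. But $a$ is a difference of two subgradients there, so $a\in V$, a contradiction. Thus both values are finite, and the subgradient inequalities at the two ends give (5.3).

For points on the boundary of $B$, move both towards a point of $\operatorname{dom}\Phi_\lambda\cap\operatorname{int}B$ and pass to the limit. This is valid because a polyhedral function is continuous on its closed domain. ∎

**Theorem 5.3:** The function $F_n$ has a MIMM with six rows that is relaxation-optimal at every node. Every MIMM for $F_n$ that is ideal at every node has $\Omega((\log n)^{1/4})$ rows.

**Proof:** All corners lie on the horizontal axis, and the slope 0 is harmless. The first assertion is therefore Theorem 3.3 with $k=1$.

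For the second, take a model with $m$ rows that is ideal at every node, and put $d=m+1$.

*Step 1: the solutions of cost zero.* For $j\le n$, let $z^j$ be given by (1.3) at $x_j$. Let $B=[\ell,u]$ now denote the smallest box containing $z^1,\dots,z^n$, with its constant coordinates suppressed. The average $\bar z$ of the $z^j$ lies in $\operatorname{int}B$.

For real $z$, let $\Phi_\lambda(z)$ be the minimum of $cz+c'w-\lambda x$ subject to the rows and the bounds on $(x,w)$. This linear program has a finite optimum for $z=z^1$, so its value is never $-\infty$. It is invariant with respect to the span $R$ of $c$ and the rows of $A$. The minimizers of $\Phi_\lambda(z)-gz$ that lie in a node $B'$ form the projection of a face of $Q(B')$. Since the model is ideal at every node, Lemma 5.2 applies.

Idealness also gives $\Phi_0\ge0$ on $B$. The polytope $Z=\{z\in B:\Phi_0(z)=0\}$ is box-integral and contains $\bar z$. As $\bar z$ is an interior minimizer, $g_0\perp M$. Thus a move in $M$ that starts in $Z$ and stays in $B$ ends in $Z$.

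Write
$$\xi=\Phi_{-1},\qquad g=g_{-1},\qquad \Delta_\lambda=\Phi_\lambda+\lambda\Phi_{-1}\quad(\lambda>0).$$
An integer point $z\in Z$ has $f_z(x_k)=0$ for some $k$. By (1.4), $\Phi_\lambda(z)=-\lambda x_k$ for $-1\le\lambda\le k$. In particular $\xi(z)=x_k$, and we call this the *label* of $z$. Together with (1.3), this gives

$$\Delta_\lambda(z)=0\ \text{ if }z\text{ has label }x_k\text{ and }\lambda\le k;\qquad \Delta_\lambda(z^j)<0\ \text{ if }\lambda>j.\tag{5.4}$$

Each $\Delta_\lambda$ is convex. It is nonpositive on $Z$, as one sees by using the same solution of cost zero in both terms.

Call a class *flat* if $g$ is constant on it. For an integer $z\in Z$ and a class $T$, put
$$U=\{a\in T:z_a<u_a\},\qquad D=\{b\in T:z_b>\ell_b\},$$
so that $U\cup D=T$. Call $T$ *mixed* at $z$ if both sets are nonempty. For $a\in U$ and $b\in D$, the exchange $z+e_a-e_b$ is an integer point of $Z$ with label $\xi(z)+g_a-g_b$.

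*Step 2: at most $2\tau(d+1)$ of the $z^j$ have a mixed class that is not flat.* Let $T$ be such a class at $z^j$. If $g$ took two values on $U$ and two on $D$, the labels of the four exchanges would violate (5.2). So $g$ is constant on $D$ or on $U$. The label of $z^j$ and the labels of its exchanges then form a translate of $g(T)$ or of $-g(T)$, respectively. Since $g(T)$ has at least two elements, (5.2) allows only one translate of each kind inside $X$.

Let $J$ be the set of indices that have the same class $T$ and the same kind of translate, and let $j^*=\max J$. Each $z^j$ with $j\in J\setminus\{j^*\}$ has an exchange $\tilde z^j$ with label $x_{j^*}$. For $i,j\in J\setminus\{j^*\}$, equations (5.3) and (5.4) give

$$\bigl(g_{i+1}+(i+1)g\bigr)(z^j-\tilde z^j)=\Delta_{i+1}(z^j).$$

The right side is zero for $j>i$ and negative for $j=i$. So the vectors $g_{i+1}+(i+1)g\in R$ are linearly independent, and $|J|\le d+1$.

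*Step 3: the other $z^j$ take at most two values on the union of the non-flat classes.* A mixed class that is not flat has an exchange that changes the label. If two such classes were mixed at one integer point of $Z$, performing neither, one or both exchanges would violate (5.2).

In each remaining $z^j$, every non-flat class is wholly at its lower bounds or wholly at its upper bounds. Suppose that two of these points differ on two such classes. In each of the two classes choose $a\ne b$, and impose $z_a\ge\ell_a+1$ and $z_b\le u_b-1$. The sum over the class can still take every value in $[\sum\ell_i+1,\sum u_i-1]$, and this includes its value at the midpoint of the two points. A move in $M_0$ therefore takes the midpoint into the smaller box. That box then contains an integer point of $Z$, at which both classes are mixed. This is impossible.

Any two of the remaining points thus differ on at most one non-flat class. Since no three 0-1 vectors are pairwise at Hamming distance one, the claim follows.

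Fix the non-flat classes at one of these values, and let $Z'$ be the resulting face of $Z$. By (5.3), on $Z'$ the function $\xi$ depends only on the class sums. It remains to count the labels in $Z'$.

*Step 4: a projection of $Z'$ has few faces.* Consider an edge of the intersection of $Z$ with an integer box whose sides have length at most 1. Its direction is a vector with entries in $\{0,\pm1\}$. At most $d+1$ entries are nonzero, since otherwise the midpoint of the edge could move in a two-dimensional subspace of $R^\perp$. Vectors of this kind change the class sums in at most

$$E=(2\tau+1)^{d+1}$$

ways.

Let $\pi$ be the quotient map modulo $M$. The polytope $\pi(Z')$ has dimension at most $d$ and at most $E$ edge directions. The face on which a linear functional is maximized is determined by the signs of the functional on these directions. An arrangement of $E$ hyperplanes in $\mathbb R^d$ has at most $\sum_{i\le d}2^i\binom Ei\le(2E+1)^d$ sign patterns. This bounds the number of nonempty faces of $\pi(Z')$.

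*Step 5: each face accounts for at most $E+1$ labels.* We first show that $\Delta_1$ is unchanged by moves in $M$. Every class $T$ with at least two elements is mixed at some integer point of $Z$. Otherwise the projection of $Z$ on $T$ would lie on the diagonal of its box, although $\bar z\pm\varepsilon(e_a-e_b)\in Z$ for $a,b\in T$ and small $\varepsilon$. Exchanges at such a point preserve $\Delta_1=0$, so $g_1+g$ is constant on $T$. Hence $g_1+g\perp M$.

Now let $G$ be a face of $\pi(Z')$ whose relative interior contains the image of an integer point of $Z'$, and put $Z_G=Z'\cap\pi^{-1}(G)$. The function $\Delta_1$ induces a nonpositive convex function on $G$ that vanishes at a relative interior point. It therefore vanishes on all of $G$. So $\xi=-\Phi_1$ on $Z_G$, and $\xi$ is both convex and concave there. Thus $\xi$ is an affine function of the class sums on $Z_G$.

The intersections of $Z_G$ with the unit boxes are integral polytopes that cover $Z_G$, and any two that meet share an integer point. Their edges consequently connect all the integer points of $Z_G$. Along these edges the label changes by one of at most $E$ amounts. By (5.2), each nonzero amount joins only one pair of labels. Hence $Z_G$ has at most $E+1$ labels.

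The $z^j$ have $n$ distinct labels. Combining Steps 2 through 5,

$$n\le2\tau(d+1)+2(E+1)(2E+1)^d=2^{O(d^4)}.\qquad∎$$

The closest earlier lower bound is due to Vielma [11]. He showed that $2\lceil\log_2p\rceil$ inequalities other than bounds are needed in ideal models that use only the breakpoint weights and one 0-1 code for each piece. Theorem 5.3 gives a smaller bound and counts equations too, but it covers arbitrary auxiliary variables. Theorem 3.2 shows that this distinction matters, since a concave function then needs only five rows. The midpoint argument of Lubin, Vielma and Zadik [7] bounds the number of integer variables, which is unrestricted here.

Lemma 5.1 is in the spirit of Heller's bound [3] on the number of distinct columns of a unimodular matrix. Counting faces by edge directions follows Onn and Rothblum [9].

## 6. Conclusion

Table 1 collects the results. Worst cases are taken over continuous functions with at most $p$ pieces.

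| Requirement | Functions | Rows |
|---|---|---|
| Relaxation-optimal at the root | all | at most 4 |
| Relaxation-optimal at every node | no three corners collinear | at most 8 |
| The same, multiple-choice models only | worst case | $\Omega(p^{1/8})$ |
| Ideal at every node | concave | at most 5 |
| Ideal at every node | worst case | $\Omega((\log p)^{1/4})$; at most $\lceil\log_2p\rceil+2$ by [13] |

Table 1. Numbers of Rows

A bounded number of constraints and relaxation-optimality at every node can thus be had together for almost all piecewise-linear functions. The integrality property of (1.1) extends with a bounded number of rows to all concave functions, but not to all functions. The constructions use small tiles and many variables, and no computational advantage is claimed for them.

Two questions remain open. One is whether the exponent $1/4$ in Theorem 5.3 can be raised to 1. The other is whether models that are not multiple-choice can be relaxation-optimal at every node, with a bounded number of rows, for every $f$.

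## Appendix A

We prove Lemma 3.1. The corner tiles lie in the epigraph because $f$ is convex within distance $\eta$ of each corner. They cover the graph there.

Fix a piece. Let $I^-$ be its interval shortened by $\eta$ at each end that is a corner. Let $I^+$ be its interval lengthened by $\eta$ at each end that is not. The slope decreases at an end of the latter kind, so the line of the piece lies on or above $f$ throughout $I^+$. Each $a\in I^-$ has distance $\delta(a)\ge\eta$ from the nearer end of $I^+$.

Put $\rho=\delta(a)/p$. Translate $\rho\operatorname{conv}\Pi$ so that the edge of the arc with the slope of the piece lies on that line, over $[a,a+\rho]$. The resulting tile lies on or above the line, and its abscissas belong to $[a-p\rho,a+p\rho]\subseteq I^+$. It is therefore in the epigraph.

Start at the left end of $I^-$, and replace $a$ by $a+\rho$ until $I^-$ is covered. In the left half of $I^+$, each step multiplies the distance to the left end by $1+1/p$. In the right half, each step multiplies the distance to the right end by $1-1/p$. Both distances lie between $\eta$ and $|S|$ while $a\in I^-$. So $O(p\log(|S|/\eta))$ tiles suffice for each piece, which proves the lemma.

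Finally, suppose that the data of $f$ are rational. The constant $\kappa$ of Theorem 3.3 is obtained by minimizing, over finitely many intervals with rational ends, piecewise-linear functions of one variable whose coefficients are differences of corner coordinates. It can therefore be chosen with polynomial encoding length. Since we may assume $k\le q$, the same holds for $\eta$. The number of variables in (3.1) is then polynomial in the encoding length of $f$.
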